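\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\embed}{\hookrightarrow}
\renewcommand{\d}{\,\mathrm{d}}

\begin{document}

\title[Sharp Regularity in Switching Point Optimization]{Sharp Regularity of the Reduced Objective in Switching Point Optimization for Abstract Parabolic Equations}
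\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49K20, 49K40, 35K90, 90C30}
\keywords{Switching point optimization, analytic semigroups, H\"older--Zygmund regularity, proximal gradient method}

\begin{abstract}
Buchheim, Meyer, and Musalatov showed that the reduced objective of a semilinear parabolic switching point problem is continuously differentiable if the form functions are strictly more regular than the trace space of maximal regularity. We prove that, in their setting, membership in the trace space itself is necessary and sufficient for all continuously differentiable objectives to have this property. For smooth nonlinearities and integral objectives, we then determine the optimal order of smoothness, including points where switching times coincide. If the form functions have order $\sigma-1$ in the scale of the generator, with $\sigma>0$ arbitrary, then the reduced objective has H\"older--Zygmund order $1+\sigma+\min\{\sigma,1\}$. When a switching time reaches the final time, this order persists under a compatibility condition and can otherwise drop to $1+\sigma$. Both exponents are sharp. The results cover surface and point sources and give convergence rates for the proximal gradient method.
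\end{abstract}

\maketitle

\section{Introduction}

This paper determines how smoothly the cost of a switched parabolic system depends on the switching times. The state solves
\begin{equation}\label{eq:state}
y'+Ay+f(y)=u_\tau:=\sum_{i=1}^{n-1}\chi_{[\tau_i,\tau_{i+1})}\,\psi_i,\qquad y(0)=y_0,
\end{equation}
where $-A$ generates an analytic semigroup, $f$ is nonlinear, and the form functions $\psi_i$ are fixed. Write $y_\tau$ for the solution and set
\[
\PP_t:=\{\tau\in\R^n: 0\le\tau_1\le\dots\le\tau_n\le t\},\qquad \PP:=\PP_T .
\]
For a given objective $J$ and final time $T>0$, the optimization problem is
\begin{equation}\label{eq:ocp}
\min\ \JJ(\tau):=J(y_\tau,\tau)\qquad\text{s.t.}\quad\tau\in\PP .
\end{equation}
The boundary of $\PP$, where switching times coincide, is the delicate part. It cannot be ignored, since minimizers and projected iterates may lie there.

Buchheim, Meyer, and Musalatov \cite{BMM} study \eqref{eq:ocp} for an operator $A:\DD\to X$ with maximal $L^q$-regularity and an objective on $L^q(0,T;\DD)\times\R^n$. They prove that $\JJ$ is continuously differentiable if
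\begin{equation}\label{eq:BMM}
\psi_i\in(X,\DD)_{\vartheta,\infty}\quad\text{for some }\vartheta>1-1/q,
\end{equation}
see \cite[Theorem~3.3 and Corollary~4.3]{BMM}. They obtain a Lipschitz gradient if, among other conditions, $\psi_i\in\DD$ and $f$ is globally Lipschitz \cite[Theorem~4.6]{BMM}.

We improve on this in two steps. First, in the same setting, we replace \eqref{eq:BMM} by $\psi_i\in(X,\DD)_{1-1/q,q}$ and show that this condition is necessary if all objectives are to be covered (Theorem~\ref{thm:first}). Second, we show that objectives of the form $\int_0^T\ell(t,y(t))\d t$ behave much better when $f$ and $\ell$ are smooth. Suppose that $A^{-1}\psi_i$ has $\sigma>0$ powers of $A$ to spare in the space on which $\ell$ acts. Our main result, Theorem~\ref{thm:main}, states that $\JJ$ then has H\"older--Zygmund order
\begin{equation}\label{eq:kappa}
\kappa:=1+\sigma+\min\{\sigma,1\},
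\end{equation}
however many switching times coincide. On the face $\tau_n=T$ this requires a compatibility condition, without which the order is $1+\sigma$. Neither exponent can be increased for any $\sigma$. In the self-adjoint linear-quadratic case with $\sigma<1$, the regularity of $\JJ$ even characterizes that of the form function (Theorem~\ref{thm:sharp}).

For comparison, consider $L^2$-tracking of a smooth target for the semilinear heat equation. Condition \eqref{eq:BMM} then yields $C^3$ in place of $C^1$, and $\psi_i\in H^1_0(\Omega)$ yields $C^{3,1/2}$ in place of $C^{1,1}$, with no global Lipschitz condition on $f$. Sources on hypersurfaces, which \eqref{eq:BMM} excludes, still give $C^{2,1/2}$.

We now turn to related work. For ordinary differential equations, first and second derivatives with respect to switching times are computed in \cite{EWA,CM}, and arc lengths are used as variables in \cite{MBKK}. R\"uffler and Hante \cite{RH} prove continuous differentiability on $\PP$ for general strongly continuous semigroups, which may themselves be switched. Their sources lie in the state space, corresponding to $\sigma=1$, and our formula \eqref{eq:dF} is a variant of their gradient formula. Court, Kunisch, and Pfeiffer \cite{CKP} obtain second derivatives for semilinear heat equations with bounded sources. They use a time transformation that requires strictly ordered switching times. We are not aware of earlier results beyond $C^{1,1}$ at coinciding switching times for parabolic equations, or of necessary conditions.

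Our proof uses three known devices. These are the rescaling of time by a parameter \cite{Hen,Ang}, the two-norm technique of optimal control as in \cite{CKP}, and Bernstein's principle that separate smoothness implies joint smoothness \cite{Kra}. The main new step is to write the derivative of the cost with respect to an arc length as a smooth function of the state at the end of that arc. When this function is differentiated many times, only one term in the chain rule is too singular, and the semigroup damps that term on the time scale of the arc.

Section~\ref{sec:assu} collects the assumptions, and Section~\ref{sec:sens} contains the two regularity theorems. Section~\ref{sec:prox} derives convergence rates for the proximal gradient method. Sharpness and examples are treated in Section~\ref{sec:sharp}. The appendix proves the version of Bernstein's principle that we need.

\section{Notation and Standing Assumptions}\label{sec:assu}

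We write $S(t):=e^{-tA}$ for $t\ge0$, $S(t):=0$ for $t<0$, and $(S*g)(t):=\int_0^tS(t-s)g(s)\d s$. With $\psi_0:=\psi_n:=0$, let
\[
b_j:=\psi_j-\psi_{j-1},\qquad w_j(t):=\int_0^tS(s)b_j\d s,\qquad j=1,\dots,n,\quad t\in\R .
\]
Since $u_\tau=\sum_j\chi_{[\tau_j,\infty)}b_j$, the integral form of \eqref{eq:state} is
\begin{equation}\label{eq:mild}
\Theta(y):=y+S*f(y)=S(\cdot)y_0+\sum_{j=1}^nw_j(\cdot-\tau_j)=:R(\tau).
\end{equation}
Solutions are always understood in this sense.

Let $\Delta_hg:=g(\cdot+h)-g$, and let $K$ be a convex polytope. For an integer $k\ge0$ and $0<\alpha<1$, we set $\CC^{k+\alpha}(K):=C^{k,\alpha}(K)$. The Zygmund class $\CC^{k+1}(K)$ consists of the functions in $C^k(K)$ whose $k$-th derivatives $g$ satisfy $|\Delta_h\Delta_{h'}g|\le C(|h|+|h'|)$ wherever the left side is defined. Membership in $\CC^r(K)$ is a local property. If $g\in\CC^r(K)$, then differences of $g$ of any order $m>r$ with steps of length at most $h$ are $O(h^r)$.

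\subsection{The maximal regularity setting}

The following are the hypotheses of \cite{BMM} on the state equation, with \eqref{eq:BMM} removed. They are used only for Theorem~\ref{thm:first}.

\begin{assumption}\label{assu:mr}
Let $1<q<\infty$ and $q':=q/(q-1)$.
\begin{enumerate}
\item $\DD\embed X$ is a dense embedding of reflexive Banach spaces. The operator $A$ is closed in $X$ with domain $\DD$, boundedly invertible, and has maximal $L^q$-regularity.
\item $\psi_i\in X$ and $y_0\in Y_q:=(X,\DD)_{1/q',q}$.
\item $f\in C^1(\DD;Y_q)$, and for some $r>q'$,
\[
\|f(v)\|_{Y_q}\le C(1+\|v\|_\DD^q),\qquad\|f'(v)\|_{\LL(\DD,Y_q)}\le C(1+\|v\|_\DD^{q/r}).
\]
\item For each $\tau\in\PP$, \eqref{eq:mild} has exactly one solution $y_\tau\in\YY:=L^q(0,T;\DD)$.
\end{enumerate}
\end{assumption}

Maximal regularity implies that $S$ is analytic. Hence, for every $t>0$,
\begin{equation}\label{eq:trace}
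Y_q=\{v\in X: S(\cdot)v\in L^q(0,t;\DD)\}
\end{equation}
with equivalent norms \cite[Section~2.2]{Lun}. Minkowski's inequality then gives
\begin{equation}\label{eq:mink}
\|S*g\|_\YY\le C_0\|g\|_{L^1(0,T;Y_q)} .
\end{equation}
By (iii), $f$ induces a $C^1$ mapping from $\YY$ to $L^1(0,T;Y_q)$, see \cite[Theorem~7]{GKT}. The weak solutions of \cite{BMM} are exactly the solutions of \eqref{eq:mild}. Indeed, the linear weak problem is uniquely solvable, and variation of constants gives its solution for right-hand sides in $L^q(0,T;X)$ and, by density and \eqref{eq:mink}, in $L^1(0,T;Y_q)$.

\subsection{The smooth setting}

Nemytskii operators are usually smooth on spaces of bounded functions but not on $L^2$. We therefore work with two norms. The choice $W=E$ is allowed.

\begin{assumption}[Spaces]\label{assu:spaces}
$W\embed E$ are Banach spaces with norms $\|\cdot\|$ and $|\cdot|$, respectively. Both $S$ on $E$ and its restriction to $W$ are exponentially stable analytic $C_0$-semigroups.
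\end{assumption}

Extend $S$ to the completion of $E$ with respect to $|A^{-1}\cdot|$. For $s>-1$, $s\ne0$, let $E^s$ consist of the elements $v$ of this completion with
\begin{equation}\label{eq:scale}
|v|_s:=\sup_{t>0}t^{k-s}|A^kS(t)v|<\infty,
\end{equation}
where $k>s$ is an integer. Different choices of $k$ give equivalent norms. These are the real interpolation spaces with second index $\infty$, cf.\ \cite[Section~2.2]{Lun}. We set $E^0:=E$. The spaces $E^s$ decrease as $s$ grows. For $s>0$, the operator $A^{-1}:E^{s-1}\to E^s$ is bounded, and it is an isomorphism if $s\ne1$. Since $\int_0^\infty(t+r)^{s-1-k}\d r=Ct^{s-k}$ for $k>s$, we also have
\begin{equation}\label{eq:conv}
\sup_t|(S*g)(t)|_s\le C\sup_t|g(t)|_{s-1},\qquad s>0 .
\end{equation}
The spaces $W^s$ and norms $\|\cdot\|_s$ are defined in the same way. We fix
\[
0<\eps<1,\qquad\sigma\ge\eps,\qquad\mu:=\min\{\sigma,1\},\qquad V:=W^{\eps-1}.
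\]
The number $\eps$ may be arbitrarily small and does not enter the exponents.

\begin{definition}
Consider Banach spaces that carry, besides their norm $\|\cdot\|$, a \emph{weak norm} $|\cdot|\le C\|\cdot\|$. A $C^\infty$ mapping $G$ between such spaces is \emph{tame} on a set $K$ if there are constants $C_m$ such that, for all $v\in K$,
\begin{gather*}
\|G^{(m)}(v)\|\le C_m\quad(m\ge0),\qquad|G'(v)h|\le C_1|h|,\\
|G^{(m)}(v)[h_1,\dots,h_m]|\le C_m|h_1|\,|h_2|\,\|h_3\|\cdots\|h_m\|\quad(m\ge2).
\end{gather*}
\end{definition}

The weak norms on $W$, $V$, and $\R$ are $|\cdot|$, $|\cdot|_{\eps-1}$, and the modulus. Products and spaces of continuous or integrable functions carry the induced weak norms. If $W=E$, tameness just means that all derivatives are bounded on $K$.

\begin{assumption}[Data]\label{assu:data}
\leavevmode
\begin{enumerate}
\item $J(y,\tau)=\int_0^T\ell(t,y(t))\d t$, and $f:W\to V$ and $\ell:\R\times W\to\R$ are tame on bounded sets.
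\item $y_0\in W$, and $b_0:=-Ay_0-f(y_0)$ and all $\psi_i$ belong to $V\cap E^{\sigma-1}$.
\item\label{it:comp} If $\sigma>1$, then for $0\le s<\sigma$, $f$ maps bounded subsets of $W\cap E^s$ to bounded subsets of $E^{s^+-1}$, where $s^+:=\min\{s+\eps,\sigma\}$.
\item For each $\tau\in\PP$, \eqref{eq:mild} has a solution $y_\tau\in C([0,T];W)$.
\end{enumerate}
\end{assumption}

The initial value acts like an additional switch at $\tau_0:=0$, and we define $w_0$ from $b_0$ as above. Constants $C,c>0$ may depend on the data and on the order of differentiation, but not on switching times or time variables. The same holds for the threshold in the phrase ``for large $k$''.

\section{Sensitivity Analysis}\label{sec:sens}

\subsection{The Exact Condition for First-Order Differentiability}

\begin{theorem}\label{thm:first}
Under Assumption~\ref{assu:mr}, the following are equivalent.
\begin{enumerate}
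\item $\psi_i\in Y_q$ for $i=1,\dots,n-1$.
\item The mapping $\PP\ni\tau\mapsto y_\tau$ has an extension in $C^1(\R^n;\YY)$.
\item For every $J\in C^1(\YY\times\R^n)$, the function $\JJ$ has an extension in $C^1(\R^n)$.
\item There is $\bar\tau\in\operatorname{int}\PP$ at which $\JJ$ has all partial derivatives for every $J\in\YY^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:mink}, $\Theta:\YY\to\YY$ is $C^1$ with $\Theta'(y)\eta=\eta+S*(f'(y)\eta)$. Divide $[0,T]$ into finitely many intervals on each of which the $L^{q'}$-norm of $\|f'(y(\cdot))\|_{\LL(\DD,Y_q)}$ is at most $1/(2C_0)$. With respect to this partition, $\Theta'(y)-I$ is block lower triangular, and its diagonal blocks have norm at most $1/2$. Hence $\Theta$ is a local $C^1$ diffeomorphism.

Since $w_j(t)=(I-S(t))A^{-1}b_j$ for $t\ge0$, we have $w_j\in C(\R;\DD)$, and so $R:\R^n\to\YY$ is continuous. By uniqueness, near each point of $\PP$ we have $y_\tau=\Theta^{-1}(R(\tau))$ with a local inverse $\Theta^{-1}$.

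If (i) holds, then $w_j'=S(\cdot)b_j\in L^q_{\mathrm{loc}}(\R;\DD)$ by \eqref{eq:trace}. Translations are continuous in $L^q$, so $R\in C^1(\R^n;\YY)$. Gluing the local extensions $\Theta^{-1}\circ R$ with a partition of unity gives (ii). The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are clear.

Assume (iv), and let $h$ run through a null sequence. By the uniform boundedness principle, $h^{-1}(y_{\bar\tau+he_j}-y_{\bar\tau})$ is bounded in $\YY$. As $\Theta$ is locally Lipschitz,
\[
h^{-1}\big(R(\bar\tau+he_j)-R(\bar\tau)\big)=h^{-1}\big(w_j(\cdot-\bar\tau_j-h)-w_j(\cdot-\bar\tau_j)\big)
\]
is bounded in $\YY$ as well. At each $t>\bar\tau_j$, this quotient converges in $\DD$ to $-S(t-\bar\tau_j)b_j$. Fatou's lemma and \eqref{eq:trace} give $b_j\in Y_q$ for all $j$. Thus $\psi_i=b_1+\dots+b_i\in Y_q$.
\end{proof}

\subsection{Linearization and Tame Mappings}

From now on, Assumptions~\ref{assu:spaces} and~\ref{assu:data} are in force. We begin with the singular Gronwall lemma, cf.\ \cite[Lemma~7.1.1]{Hen}.

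\begin{lemma}\label{lem:volterra}
Let $L\le L_0$, and let $a:[0,L]\to\LL(W,V)$ be piecewise continuous with $\|a(t)v\|_{\eps-1}\le M\|v\|$ and $|a(t)v|_{\eps-1}\le M|v|$. Then $\eta\mapsto\rho:=\eta+S*(a\eta)$ is an isomorphism of $L^1(0,L;W)$ and of $C([0,L];W)$. With $C=C(M,L_0)$,
\[
|\eta(t)|\le|\rho(t)|+C\int_0^t(t-s)^{\eps-1}|\rho(s)|\d s,
\]
and the same estimate holds for $\|\cdot\|$.
\end{lemma}

\begin{proof}
In either norm, the $m$-th power of $\eta\mapsto S*(a\eta)$ is dominated by convolution with $(CM)^mt^{m\eps-1}/\Gamma(m\eps)$. Summing the Neumann series proves the claim.
\end{proof}

Consequently, solutions of \eqref{eq:mild} are unique, and $\Theta$ is a local diffeomorphism of $C([0,t];W)$ for each $t$. Moreover, $R$ is continuous into this space, and each $y_\tau$ extends slightly beyond $T$ by the contraction principle. Since $\PP$ is compact, there is $T_1>T$ such that $y_\tau\in C([0,T_1];W)$ exists for all $\tau\in\PP_{T_1}$ and depends continuously on $\tau$. In particular, these states are uniformly bounded in $W$.

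We use the arc lengths as variables and free the final time. For
\[
d\in\NN:=\{(d_0,\dots,d_n)\in[0,\infty)^{n+1}:d_0+\dots+d_n<T_1\},
\]
put $\tau_j:=d_0+\dots+d_{j-1}$ for $j=1,\dots,n+1$, write $y:=y_{(\tau_1,\dots,\tau_n)}$, and define
\[
F(d):=\int_0^{\tau_{n+1}}\ell(t,y(t))\d t .
\]
The function $F$ is continuous. Up to an affine change of variables, its restriction to $\{\tau_{n+1}=T\}$ is $\JJ$.

\begin{lemma}\label{lem:first}
For $j=0,\dots,n$, let $z_j\in L^1(0,T_1;W)$ solve
\[
z_j+S*(f'(y)z_j)=S(\cdot-\tau_j)b_j .
\]
Then $z_j=0$ on $(0,\tau_j)$, and for $t>\tau_j$,
\begin{equation}\label{eq:z}
\|z_j(t)\|\le C(t-\tau_j)^{\eps-1},\qquad|z_j(t)|\le C(t-\tau_j)^{\mu-1}.
\end{equation}
Furthermore, $y'=\sum_{j=0}^nz_j$, and if $d_i>0$, then
\begin{equation}\label{eq:dF}
\partial_iF(d)=\ell(\tau_{n+1},y(\tau_{n+1}))-\sum_{j=i+1}^n\int_{\tau_j}^{\tau_{n+1}}\ell_y(t,y(t))z_j(t)\d t .
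\end{equation}
\end{lemma}

\begin{proof}
The first assertions follow from Lemma~\ref{lem:volterra} and $b_j\in V\cap E^{\mu-1}$. For the others, rewrite \eqref{eq:mild} as
\[
y-y_0+S*(f(y)-f(y_0))=\sum_{j=0}^nw_j(\cdot-\tau_j).
\]
Let $y^h$ solve this equation with $\tau_j$ replaced by $\tau_j+h$ for $j$ in an index set $I$. The choice $I=\{i+1,\dots,n\}$ corresponds to replacing $d_i$ by $d_i+h$. The choice $I=\{0,\dots,n\}$ with $h>0$ gives $y^h=y(\cdot-h)$, where $y:=y_0$ at negative times. In both cases $y^h\to y$ uniformly, and $\eta_h:=(y^h-y)/h$ satisfies
\[
\eta_h+S*(a_h\eta_h)=\sum_{j\in I}\frac{w_j(\cdot-\tau_j-h)-w_j(\cdot-\tau_j)}h
\]
with $a_h:=\int_0^1f'(y+\theta(y^h-y))\d\theta$. As $h\to0$, we have $a_h\to f'(y)$ uniformly, and the right side tends to $-\sum_{j\in I}S(\cdot-\tau_j)b_j$ in $L^1(0,T_1;W)$. By Lemma~\ref{lem:volterra}, $\eta_h\to-\sum_{j\in I}z_j$ in that space. The first choice of $I$ gives \eqref{eq:dF}, and the second gives the formula for $y'$.
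\end{proof}

In the next lemma, all constants and thresholds in the conclusions depend only on those in the hypotheses.

\begin{lemma}\label{lem:tame}
\leavevmode
\begin{enumerate}
\item Compositions of tame mappings are tame.
\item Let $G$ be tame at a zero $(\bar v,\bar\xi)$, and let $\partial_\xi G(\bar v,\bar\xi)$ have an inverse that is bounded in both norms. Then the implicit function $v\mapsto\xi(v)$ is tame at $\bar v$.
\item\label{it:curve} Let $s>0$ and $0<t\le T_1$. Let $\gamma$ be a smooth curve, and let $G$ be tame at $\gamma(t)$. Suppose that $\|\gamma^{(k)}(t)\|\le Ct^{\eps-k}$ and $|\gamma^{(k)}(t)|\le Ct^{\mu-k}$ for all $k\ge1$, and that $|\gamma^{(k)}(t)|\le Ct^{s-k}$ for large $k$. Then, for large $k$,
\[
\big|(G\circ\gamma)^{(k)}(t)-G'(\gamma(t))\gamma^{(k)}(t)\big|\le Ct^{s+\mu-k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the chain rule, $(G\circ H)^{(m)}[h_1,\dots,h_m]$ is a sum of terms $G^{(p)}[a_1,\dots,a_p]$, one for each partition of $\{1,\dots,m\}$. Here $a_l$ is a derivative of $H$ applied to the directions in the $l$-th block. Estimate the one or two arguments $a_l$ that involve $h_1$ or $h_2$ in the weak norm, and the others in the strong norm. Tameness of $H$ then gives the claim.

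(ii) Differentiating $G(v,\xi(v))=0$ a total of $m$ times expresses $\partial_\xi G\,\xi^{(m)}$ as a sum of such terms, which involve only derivatives of $\xi$ of order less than $m$. The claim follows by induction.

(iii) The difference is a sum of terms $G^{(m)}[\gamma^{(k_1)},\dots,\gamma^{(k_m)}]$ with $m\ge2$, $k_1\ge\dots\ge k_m\ge1$, and $\sum_lk_l=k$. If $m\eps\ge s+\mu$, the strong norms give the bound $Ct^{m\eps-k}\le Ct^{s+\mu-k}$. Otherwise $k_1\ge k\eps/(s+\mu)$ is large, and the term is bounded by $Ct^{s-k_1}t^{\mu-k_2}\prod_{l\ge3}t^{-k_l}=Ct^{s+\mu-k}$.
\end{proof}

\subsection{The State Between Two Switching Points}

Let $d\in\NN$ and $d_i>0$. Denote by $x$ the maximal solution of
\begin{equation}\label{eq:arc}
x'+Ax=g:=\psi_i-f(x),\qquad x(0)=y(\tau_i).
\end{equation}
Thus $x=y(\tau_i+\cdot)$ on $[0,d_i]$, and $x$ does not depend on $d_i$.

\begin{lemma}\label{lem:arc}
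For $t>0$, the function $x$ is smooth with values in $W$. For $0<t\le d_i$,
\begin{gather}
\|x^{(k)}(t)\|\le Ct^{\eps-k},\qquad|x^{(k)}(t)|\le Ct^{\mu-k}\qquad\text{for all }k\ge1,\label{eq:low}\\
|x^{(k)}(t)|+|g^{(k)}(t)|_{\eps-1}\le Ct^{\sigma-k}\qquad\text{for large }k.\label{eq:high}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: Smoothness.} For $\lambda$ near $1$, the function $\xi_\lambda(t):=x(\lambda t)$ is characterized by
\[
\xi(t)=S(\lambda t)x(0)+\lambda\int_0^tS(\lambda(t-s))\big(\psi_i-f(\xi(s))\big)\d s .
\]
The operator $\partial_\lambda^kS(\lambda t)=(-tA)^kS(\lambda t)$ has norm at most $C$ in $\LL(W,W)$ and at most $Ct^{\eps-1}$ in $\LL(V,W)$. The right side is therefore smooth in $(\lambda,\xi)\in(\frac12,2)\times C([0,d_i];W)$, and its derivatives at $(1,x)$ are bounded independently of $d$. By Lemma~\ref{lem:volterra} and the implicit function theorem, the same is true of $\lambda\mapsto\xi_\lambda$ at $\lambda=1$. There we have $\partial_\lambda^k\xi_\lambda(t)=t^kx^{(k)}(t)$. Hence $x$ is smooth and $\|x^{(k)}(t)\|\le Ct^{-k}$.

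\emph{Step 2: Proof of \eqref{eq:low}.} For fixed $a\in(0,t)$, differentiate
\[
x(t)=S(t-a)x(a)+\int_0^{t-a}S(r)g(t-r)\d r
\]
$k$ times, and then set $a=t/2$. Using $x'(a)=g(a)-Ax(a)$, we obtain
\begin{equation}\label{eq:duhamel}
\begin{aligned}
x^{(k)}(t)={}&(-A)^{k-1}S(\tfrac t2)x'(\tfrac t2)+\sum_{j=1}^{k-1}(-A)^{k-1-j}S(\tfrac t2)g^{(j)}(\tfrac t2)\\
&+\int_0^{t/2}S(r)g^{(k)}(t-r)\d r .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:first}, $x'=\sum_{j\le i}z_j(\tau_i+\cdot)$ on $(0,d_i)$, so \eqref{eq:low} holds for $k=1$.

Suppose that $|x^{(k)}(t)|\le Ct^{s-k}$ for some $s\ge0$ and all $k\ge1$. The chain rule, tameness, and Step~1 give $|g^{(k)}(t)|_{\eps-1}\le Ct^{s-k}$ for all $k\ge1$. Then \eqref{eq:duhamel} and \eqref{eq:scale} yield
\[
|x^{(k)}(t)|\le C\big(t^{\mu-k}+t^{s+\eps-k}\big),\qquad k\ge1 .
\]
Starting from $s=0$, we reach $s=\mu$ in finitely many steps. One step of the same argument in the strong norms proves the first estimate in \eqref{eq:low}. If $\sigma\le1$, this also proves \eqref{eq:high}. For the remaining steps, let $\sigma>1$.

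\emph{Step 3: Spatial regularity.} Suppose that $y$ is uniformly bounded in $E^s$, where $0\le s<\sigma$. By Assumption~\ref{assu:data}\ref{it:comp}, $f(y)$ is uniformly bounded in $E^{s^+-1}$. Hence $y_0=-A^{-1}(b_0+f(y_0))\in E^{s^+}$, and $y=S(\cdot)y_0+S*(u_\tau-f(y))$ is uniformly bounded in $E^{s^+}$ by \eqref{eq:conv}. Iterating from $s=0$, we find
\begin{equation}\label{eq:space}
|x(t)|_\sigma+|g(t)|_{\sigma-1}+|x'(t)|_{\sigma-1}\le C,\qquad0<t\le d_i .
\end{equation}

\emph{Step 4: Proof of \eqref{eq:high}.} Suppose that $|x^{(k)}(t)|\le Ct^{s-k}$ for large $k$, where $1\le s\le\sigma$. This is true for $s=1$. By Lemma~\ref{lem:tame}\ref{it:curve}, there is $k_0$ such that $|g^{(j)}(t)|_{\eps-1}\le Ct^{s-j}$ for $j\ge k_0$. It thus suffices to improve $s<\sigma$ to $s^+$.

Let $k>k_0+\sigma$. By \eqref{eq:space}, the first term in \eqref{eq:duhamel} has weak norm at most $Ct^{\sigma-k}$. The integral and the terms with $j\ge k_0$ are bounded by $Ct^{s+\eps-k}$. For $1\le j<k_0$, consider $\phi(r):=A^{k-1-j}S(\frac t2)g(r)$ on $[\frac t2,t]$. Since $k-1-j>\sigma-1$, we have
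\[
|\phi|\le Ct^{\sigma-k+j},\qquad|\phi^{(k_0)}|\le Ct^{\eps-k+j}\,t^{s-k_0}.
\]
The interpolation inequality for intermediate derivatives gives
\[
|\phi^{(j)}|\le Ct^{-j}\big(\sup|\phi|+t^{k_0}\sup|\phi^{(k_0)}|\big)\le Ct^{s^+-k}.
\]
Every term in \eqref{eq:duhamel} is therefore bounded by $Ct^{s^+-k}$.
\end{proof}

\subsection{Regularity of the Reduced Objective}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{assu:spaces} and~\ref{assu:data} hold, and let $\kappa=1+\sigma+\min\{\sigma,1\}$.
\begin{enumerate}
\item $\JJ\in C^\infty(\operatorname{int}\PP)\cap\CC^{1+\sigma}(\PP)$.
\item $\JJ\in\CC^\kappa(\PP_{T'})$ for every $0<T'<T$.
\item $\JJ\in\CC^\kappa(\PP)$, provided that
\begin{equation}\label{eq:T}
|\ell_y(t,y_\tau(t))AS(s)v|\le Cs^{\mu-1}|v|
\end{equation}
for all $t$ near $T$, $\tau\in\PP_t$, $0<s\le1$, and $v\in W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i\in\{0,\dots,n\}$ and $d\in\NN$ with $\delta:=d_i>0$. The other arc lengths may vanish. We estimate the pure derivatives $\partial_i^{k+1}F(d)$ for large $k$ and then apply Lemma~\ref{lem:separate}.

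\emph{Step 1: The first derivative as a function of the end state of the arc.} The quantities
\[
L:=\tau_{n+1}-\tau_{i+1},\qquad s_j:=\tau_j-\tau_{i+1}\quad(j>i),\qquad U:=u_\tau(\tau_{i+1}+\cdot)|_{[0,L]}
\]
do not depend on $d_i$. For $v\in W$, consider the system
\begin{equation}\label{eq:YZ}
\begin{aligned}
Y+S*f(Y)&=S(\cdot)v+S*U,\\
Z+S*(f'(Y)Z)&=\textstyle\sum_{j=i+1}^nS(\cdot-s_j)b_j
\end{aligned}
\end{equation}
in $C([0,L];W)\times L^1(0,L;W)$. For $v=x(\delta)$, with $x$ from \eqref{eq:arc}, its unique solution is $Y=y(\tau_{i+1}+\cdot)$ and $Z=\sum_{j>i}z_j(\tau_{i+1}+\cdot)$. This solution is bounded independently of $d$.

The $m$-th derivative of $(Y,Z)\mapsto f'(Y)Z\in L^1(0,L;V)$ in the directions $(\eta_l,\zeta_l)$ is
\[
f^{(m+1)}(Y)[\eta_1,\dots,\eta_m,Z]+\sum_{l=1}^mf^{(m)}(Y)[\eta_1,\dots,\eta_{l-1},\zeta_l,\eta_{l+1},\dots,\eta_m].
\]
Each term has exactly one argument from $L^1$, and any two arguments may be estimated in the weak norm. So this mapping is tame on bounded sets, and likewise $(r,Y,Z)\mapsto\ell_y(r+\cdot,Y)Z$.

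The linearization of \eqref{eq:YZ} in $(Y,Z)$ is triangular. By Lemma~\ref{lem:volterra}, its inverse is uniformly bounded in both norms. Lemma~\ref{lem:tame} shows that $v\mapsto(Y,Z)$ is tame at $x(\delta)$, and that
\[
G(r,v):=\ell(r+L,Y(L))-\int_0^L\ell_y(r+s,Y(s))Z(s)\d s
\]
is tame at $(\tau_{i+1},x(\delta))$, with constants independent of $d$. If $L=0$, then simply $G=\ell$.

By \eqref{eq:dF}, $\partial_iF=G(\tau_i+d_i,x(d_i))$ as $d_i$ varies near $\delta$. In particular, $F$ is smooth in $d_i>0$. For large $k$, put $h:=\delta^{k-\sigma}x^{(k)}(\delta)$. Lemmas~\ref{lem:tame}\ref{it:curve} and~\ref{lem:arc} give
\begin{equation}\label{eq:reduce}
|\partial_i^{k+1}F(d)|\le\delta^{\sigma-k}\big(C\delta^\mu+|\partial_vG\,h|\big),
\end{equation}
where $\partial_vG$ is evaluated at $(\tau_{i+1},x(\delta))$.

\emph{Step 2: Decay of the perturbation $h$.} By \eqref{eq:high}, $|h|\le C$. Differentiating \eqref{eq:arc} also gives, for $s>0$,
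\[
S(s)x^{(k)}=A^2S(s)x^{(k-2)}-AS(s)g^{(k-2)}+S(s)g^{(k-1)}.
\]
Hence \eqref{eq:high} implies $|S(s)h|\le C(\delta^2s^{-2}+\delta s^{\eps-1})$ for $0<s\le L+1$. We use the first bound for $s\le\delta$ and the second for $s\ge\delta$ to get
\[
|S(s)h|\le C\omega(s),\qquad\omega(s):=\delta^2(s+\delta)^{-2}+\delta(s+\delta)^{\eps-1}.
\]
Note that $\omega\le C$ and $\int_0^{L+1}\omega\d s\le C\delta$.

Let $(\eta,\zeta)$ be the derivative of $(Y,Z)$ in the direction $h$, and extend $\eta$ to $[0,L+1]$ by $\eta(L+s):=S(s)\eta(L)$. Then $\eta+S*(a\eta)=S(\cdot)h$, where $a=f'(Y)$ on $[0,L]$ and $a=0$ afterwards. By Lemma~\ref{lem:volterra},
\begin{equation}\label{eq:eta}
|\eta(s)|\le C\omega(s)+C\int_0^s(s-r)^{\eps-1}\omega(r)\d r .
\end{equation}
Thus $|\eta|\le C$ and $\int_0^{L+1}|\eta|\d s\le C\delta$. Splitting the next integral at $\bar s+\delta$ and using $\mu\le1$, we obtain
\begin{equation}\label{eq:gain}
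\int_{\bar s}^{L+1}(s-\bar s)^{\mu-1}|\eta(s)|\d s\le C\delta^\mu\qquad\text{for all }\bar s\in[0,L].
\end{equation}

\emph{Step 3: The integral terms.} With $\Lambda:=\ell_y(\tau_{n+1},y(\tau_{n+1}))$, we have
\[
\partial_vG\,h=\Lambda\eta(L)-\int_0^L\big(\ell_{yy}[\eta,Z]+\ell_y\zeta\big)\d s,
\]
where the derivatives of $\ell$ under the integral are evaluated at $(\tau_{i+1}+s,Y(s))$. Since $\zeta+S*(f'(Y)\zeta)=-S*(f''(Y)[\eta,Z])$, tameness and Lemma~\ref{lem:volterra} give $\int_0^L|\zeta|\d s\le C\int_0^L|\eta||Z|\d s$. By \eqref{eq:z} and \eqref{eq:gain} with $\bar s=s_j$, we have $\int_0^L|\eta||Z|\d s\le C\delta^\mu$. So \eqref{eq:reduce} becomes
\begin{equation}\label{eq:final}
|\partial_i^{k+1}F(d)|\le C\delta^{\sigma-k}\big(\delta^\mu+|\Lambda\eta(L)|\big).
\end{equation}

\emph{Step 4: The terminal term.} We always have $|\Lambda\eta(L)|\le C|\eta(L)|\le C$. Hence $|\partial_i^{k+1}F|\le Cd_i^{\,1+\sigma-(k+1)}$ for all $i$ and large $k$. By Lemma~\ref{lem:separate}, $F$ is of class $\CC^{1+\sigma}$ near each point of $\NN$. Where all $d_i$ are positive, the lemma applies with every exponent. Restricting to $\{\tau_{n+1}=T\}$ proves (i).

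In the same way, (ii) and (iii) follow from \eqref{eq:final} once we show that
\begin{equation}\label{eq:term}
|\Lambda\eta(L)|\le C\delta^\mu
\end{equation}
near the points in question.

For (ii), we may assume $d_n\ge c$. If $i=n$, then $\delta\ge c$ and \eqref{eq:term} is clear. If $i<n$, then $L\ge c$, so $\omega\le C\delta$ on $[L/2,L]$. Splitting the integral in \eqref{eq:eta} at $L/2$ gives $|\eta(L)|\le C\delta\le C\delta^\mu$.

For (iii), apply the identity $v=S(2)v+2\int_0^1AS(s)S(s)v\d s$ to $v=\eta(L)$. Since $|S(2)v|\le C|S(s)v|$ for $s\le1$, estimates \eqref{eq:T} and \eqref{eq:gain} give
\[
|\Lambda\eta(L)|\le C\int_0^1s^{\mu-1}|\eta(L+s)|\d s\le C\delta^\mu .\qedhere
\]
\end{proof}

\begin{remark}
For the spaces of Assumption~\ref{assu:mr}, one may take $W=E=\DD$. Then $E^{\vartheta-1}=(X,\DD)_{\vartheta,\infty}$, so form functions in this space correspond to $\sigma=\vartheta$. Under Assumption~\ref{assu:data}, we get $\kappa=1+2\vartheta$ for every $\vartheta\in(0,1)$. This includes the range $\vartheta<1/q'$, where $\tau\mapsto y_\tau\in\YY$ is in general not differentiable by Theorem~\ref{thm:first}.
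\end{remark}

\section{Proximal Gradient Method}\label{sec:prox}

In this section, $|\cdot|$ is the Euclidean norm and $\Pi$ is the projection onto $\PP$. Fix $\tau^0\in\PP$ and $c_0\in(0,1)$. The method of \cite[Algorithm~4.4]{BMM} sets $\tau^{k+1}:=\Pi(\tau^k-L_k^{-1}\nabla\JJ(\tau^k))$, where $L_k$ is the first of the numbers $1,2,4,\dots$ for which
\[
\JJ(\tau^k)-\JJ(\tau^{k+1})\ge c_0L_k|\tau^{k+1}-\tau^k|^2 .
\]
Let $r_k:=|\tau^k-\Pi(\tau^k-\nabla\JJ(\tau^k))|$. Theorem~\ref{thm:main} combines with the usual argument for H\"older continuous gradients, cf.\ \cite{Yas,BGPS}, as follows.

\begin{corollary}
Let $\beta\in(0,1]$. Suppose that $\beta<\sigma$, or that \eqref{eq:T} holds and $\beta<2\sigma$. If $\beta<1$, equality is allowed in either condition. Then
\[
\min_{0\le i\le k}r_i\le C(k+1)^{-\beta/(1+\beta)} .
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $\nabla\JJ\in C^{0,\beta}(\PP)$. Assume $r_k>0$, and let $p$ be the length of the trial step from $\tau^k$ with parameter $L\ge1$. Then $Lp\ge r_k$ by \cite[Theorem~10.9]{Bec}. By the variational inequality for $\Pi$, the step decreases $\JJ$ by at least $Lp^2-Cp^{1+\beta}$. If $L$ is rejected, it follows that $L^\beta r_k^{1-\beta}\le Lp^{1-\beta}\le C$. As $r_k$ is bounded, we get $L_k\le Cr_k^{1-1/\beta}$. Hence
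\[
\JJ(\tau^k)-\JJ(\tau^{k+1})\ge c_0r_k^2/L_k\ge c\,r_k^{1+1/\beta},
\]
and summation proves the claim.
\end{proof}

Under \eqref{eq:T}, the rate $k^{-1/2}$ of \cite[Corollary~4.7]{BMM} thus holds for all $\sigma>1/2$. In this range, \eqref{eq:ocp} is a $C^2$ problem with linear constraints, so the classical second-order conditions apply even where switching times coincide. For $\sigma>1$, the Hessian is Lipschitz continuous.

\section{Sharpness and Examples}\label{sec:sharp}

\subsection{Optimality of the exponents}

\begin{theorem}\label{thm:sharp}
Let $W=E$ be a Hilbert space and $A$ be self-adjoint and positive definite. Let $f=0$, $y_0=0$, $n=2$, and $\psi:=\psi_1\in E^s$ for some $s>-1$.
\begin{enumerate}
\item Let $\ell(t,v)=\frac12|v|^2$ and $0<\sigma<1$. Then $\JJ\in\CC^{1+2\sigma}(\PP)$ if and only if $\psi\in E^{\sigma-1}$.
\item For the same $\ell$, the gradient $\nabla\JJ$ is Lipschitz on $\PP$ if and only if $A^{-1/2}\psi\in E$. In that case, $\JJ\in C^2(\PP)$.
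\end{enumerate}
Now let $A$ be the negative Dirichlet Laplacian on $E=L^2(0,\pi)$, and let $\sigma>0$ be arbitrary. Then there is $\psi\in E^{\sigma-1}$ with the following properties.
\begin{enumerate}[resume]
\item For some $\ell$ that is quadratic in $v$ and satisfies Assumption~\ref{assu:data} and \eqref{eq:T}, we have $\JJ\notin\CC^r(\PP_{T/2})$ for every $r>\kappa$.
\item For some $\ell\in E^*$, we have $\JJ\notin\CC^r(\PP)$ for every $r>1+\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $y_\tau=w_1(\cdot-\tau_1)-w_1(\cdot-\tau_2)$. Consider $\ell(t,v)=\frac12\theta(t)|Ov|^2$, with a smooth weight $\theta\ge0$ and a bounded linear operator $O$ into a Hilbert space. For $\delta:=\tau_2-\tau_1>0$ and $m\ge1$, direct differentiation gives
\begin{equation}\label{eq:mixed}
-\partial_1^m\partial_2\JJ(\tau)=\int_0^{T-\tau_2}\theta(\tau_2+s)\big(OA^{m-1}S(s+\delta)\psi,\,OS(s)\psi\big)\d s .
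\end{equation}
Let $h>0$ be small, and suppose that this is at least $M(h)$ whenever $0<\delta\le(m+2)h$ and $\tau_2\le T/3$. Finite differences are iterated integrals of derivatives, and $\JJ$ is continuous. Therefore
\begin{equation}\label{eq:lower}
\big|\Delta_{-he_1}^m\Delta_{he_2}\JJ(\tfrac T4,\tfrac T4)\big|\ge h^{m+1}M(h).
\end{equation}

(i) If $\psi\in E^{\sigma-1}$, then $y_\tau$ is bounded in $E^\sigma$ by \eqref{eq:conv}. Self-adjointness gives \eqref{eq:T}, and Theorem~\ref{thm:main} applies with $\eps=\sigma$.

For the converse, let $\nu$ be the spectral measure of $\psi$, so that $|S(t)\psi|^2=\int e^{-2\lambda t}\d\nu(\lambda)$. Formula \eqref{eq:mixed} becomes
\begin{equation}\label{eq:spectral}
-\partial_1^m\partial_2\JJ(\tau)=\frac12\int\lambda^{m-2}e^{-\lambda\delta}\big(1-e^{-2\lambda(T-\tau_2)}\big)\d\nu(\lambda).
\end{equation}
For $m=3$, we may take $M(h)=ch^{-1}\nu([1/h,2/h])$. If $\JJ\in\CC^{1+2\sigma}(\PP)$, then \eqref{eq:lower} gives $\nu([1/h,2/h])\le Ch^{2\sigma-2}$. Summing over dyadic intervals yields $|S(t)\psi|^2\le Ct^{2\sigma-2}$, that is, $\psi\in E^{\sigma-1}$.

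(ii) If $\nabla\JJ$ is Lipschitz, then \eqref{eq:spectral} with $m=1$ stays bounded as $\delta\to0$. Hence $\int\lambda^{-1}\d\nu<\infty$, which means $A^{-1/2}\psi\in E$. Conversely,
\begin{gather*}
2\JJ(\tau)=\int\lambda^{-3}\Psi\big(\lambda(\tau_2-\tau_1),\lambda(T-\tau_2)\big)\d\nu(\lambda),\\
\Psi(a,b):=\int_0^a(1-e^{-s})^2\d s+\tfrac12(1-e^{-a})^2(1-e^{-2b}).
\end{gather*}
The first and second derivatives of $\Psi$ are bounded on $[0,\infty)^2$. So $\int\lambda^{-1}\d\nu<\infty$ implies $\JJ\in C^2(\PP)$ by dominated convergence.

(iii) For $j\ge1$, let $\phi_j$ be a normalized eigenfunction of $A$ for the eigenvalue $\lambda_j=4^j$. Set
\[
o:=\sum_jj^{-1}\phi_j\in E,\qquad\psi:=A^{1-\sigma}o\in E^{\sigma-1},\qquad Ov:=(o,v).
\]
Choose $\theta=1$ on $[0,T/2]$ and $\theta=0$ near $T$, so that \eqref{eq:T} holds trivially. We have $OS(s)\psi=\sum_ja_je^{-\lambda_js}$ with $a_j:=j^{-2}\lambda_j^{1-\sigma}>0$. In particular, the integrand in \eqref{eq:mixed} is nonnegative. For $h=1/\lambda_j$, $0<s\le h$, and $\delta\le(m+2)h$,
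\[
OS(s)\psi\ge c\max\{a_1,a_j\}\ge cj^{-2}h^{\mu-1},\qquad OA^{m-1}S(s+\delta)\psi\ge cj^{-2}h^{\sigma-m}.
\]
We may thus take $M(h)=cj^{-4}h^{\sigma+\mu-m}$, and the difference in \eqref{eq:lower} is at least $cj^{-4}h^\kappa$. For $m>r>\kappa$, this is not $O(h^r)$ as $j\to\infty$.

(iv) With the same $\psi$ and $\ell=O$, we have $\partial_2\JJ=\int_0^{T-\tau_2}OS(s)\psi\d s$. Hence $-\partial_2^m\JJ=\sum_ja_j\lambda_j^{m-2}e^{-\lambda_j(T-\tau_2)}$ for $m\ge2$. For $h=1/\lambda_j$, this gives $|\Delta_{-he_2}^m\JJ(0,T)|\ge cj^{-2}h^{1+\sigma}$, and we conclude as before.
\end{proof}

\subsection{The semilinear heat equation}

\begin{example}
Let $\Omega\subset\R^N$, $N\le3$, be a bounded Lipschitz domain, and let $A=-\Delta$ with Dirichlet conditions. Take $y_0=0$ and
\[
f(v)=\mathfrak f\circ v,\qquad\ell(t,v)=\tfrac12\|v-y_d(t)\|_{L^2(\Omega)}^2 .
\]
Here $\mathfrak f\in C^\infty(\R)$ satisfies $\mathfrak f(0)=0$ and $\inf\mathfrak f'>-\infty$, as do $\sin y$ and $y^3-y$. The target $y_d\in C^\infty(\R;L^2(\Omega))$ is assumed to be bounded in $D(A)$ near $t=T$.

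We choose $E=L^2(\Omega)$, $W=C_0(\Omega)$, and $\eps=1/4$. Assumption~\ref{assu:spaces} holds by \cite[Section~6.1]{ABHN}. Let $\psi_i\in V\cap E^{\sigma-1}$ with $1/4\le\sigma\le3/2$. The remaining hypotheses are verified as follows.
\begin{itemize}
\item The Gaussian bound for the heat kernel gives $L^2(\Omega)\embed V$ and $|v|_{-3/4}\le C\|v\|_{L^1(\Omega)}$. So $f$ is tame on bounded sets by H\"older's inequality. For $\ell$ this is clear.
\item For $s\le3/4$, Assumption~\ref{assu:data}\ref{it:comp} holds because $f(v)$ is bounded in $E$. For $s>3/4$, we have $E^s\embed H_0^1(\Omega)$, so $f(v)$ is bounded in $H^1_0(\Omega)\embed E^{1/2}$.
\item The function $R(\tau)$ is bounded. The maximum principle for $y-R(\tau)$ and $\inf\mathfrak f'>-\infty$ give an a priori bound in $W$, and hence global existence.
\item Condition \eqref{eq:T} follows from $|AS(s)y_\tau(t)|\le Cs^{\mu-1}$. For $\sigma<1$, this is \eqref{eq:conv}. For $\sigma\ge1$, the function $Ay_\tau=u_\tau-f(y_\tau)-y_\tau'$ is bounded in $E$ by Lemma~\ref{lem:first}.
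\end{itemize}

Let $\psi$ be a bounded density on a compact smooth hypersurface in $\Omega$, or a Dirac measure if $N=1$. The Gaussian bound gives $\|S(t)\psi\|_{L^\infty}\le Ct^{-1/2}$ and $\|S(t)\psi\|_{L^1}\le C$. Hence $\psi\in V\cap E^{-1/4}$. If $\mathfrak f=0$, we may also take $W=E$. This admits Dirac measures in $\Omega$ for all $N\le3$, since they satisfy $|S(t)\psi|^2\asymp t^{-N/2}$ as $t\to0$.

Theorem~\ref{thm:main} now gives the following regularity of $\JJ$ on all of $\PP$. The column for \cite{BMM} refers to the setting $\DD=H^1_0(\Omega)$, $X=H^{-1}(\Omega)$, $q=2$ used there. Those results need growth conditions on $\mathfrak f$, but less smoothness of $\mathfrak f$ and $y_d$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\hline
form functions & $\sigma$ & \cite{BMM} & Theorem~\ref{thm:main}\\
\hline
$H^1_0(\Omega)$ & $3/2$ & $C^{1,1}$ & $C^{3,1/2}$\\
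$(H^{-1},H^1_0)_{\vartheta,\infty}$, $\frac12<\vartheta<1$ & $\vartheta+1/2$ & $C^1$ & $C^{3,\vartheta-1/2}$\\
$L^2(\Omega)$ & $1$ & not covered & $\CC^3$\\
surface sources; Dirac, $N=1$ & $3/4$ & not covered & $C^{2,1/2}$\\
Dirac, $N=2$, $\mathfrak f=0$ & $1/2$ & not covered & $\CC^2$\\
Dirac, $N=3$, $\mathfrak f=0$ & $1/4$ & not covered & $C^{1,1/2}$\\
\hline
\end{tabular}
\end{center}
For a Dirac source with $\mathfrak f=0$, $y_d=0$, and $n=2$, Theorem~\ref{thm:sharp} shows that the exponent $3-N/2$ is exact, and that the gradient is not Lipschitz if $N\ge2$. For $\sigma>1$, the exponent \eqref{eq:kappa} is optimal over the class of admissible problems, but a particular problem may be smoother.
\end{example}

\appendix

\section{Separate and Joint Regularity}

We need a one-sided version of Bernstein's principle, cf.\ \cite{Kra}, and include its proof.

\begin{lemma}\label{lem:separate}
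Let $a_i\ge0$, $\varrho>0$, $r>0$, and $Q_t:=\prod_{i=0}^n[a_i,a_i+t]$. Let $k>r$ be an integer and $F\in C(Q_{2\varrho})$. Suppose that, for each $i$, $F$ is $k$ times continuously differentiable in $d_i$ wherever $d_i>0$, with $|\partial_i^kF(d)|\le Cd_i^{\,r-k}$. Then $F\in\CC^r(Q_\varrho)$.
\end{lemma}

\begin{proof}
Choose $\varphi\in C_c^\infty(0,1)$ such that $\int\varphi P\d s=P(0)$ for all polynomials $P$ of degree less than $k$. For $0<h\le\varrho/2$, define the commuting operators
\[
M_h^iF(d):=\int_0^1\varphi(s)F(d+hse_i)\d s,\qquad M_h:=M_h^0\cdots M_h^n .
\]
Let $P$ be the Taylor polynomial of degree $k-1$ of $t\mapsto F(d+te_i)$ at $t=h$. For $0<t\le h$, and by continuity for $t=0$,
\[
|F(d+te_i)-P(t)|\le C\int_t^h(s-t)^{k-1}s^{r-k}\d s\le Ch^r .
\]
Hence $|M_h^iF-F|\le Ch^r$, and a telescoping sum gives $|M_hF-F|\le Ch^r$ on $Q_{3\varrho/2}$.

With $h_m:=2^{-m-1}\varrho$, we have $M_{h_m}M_{h_m}F\to F$ uniformly on $Q_\varrho$. So $F=\sum_{m\ge0}F_m$ there, where
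\[
F_0:=M_{h_0}M_{h_0}F,\qquad F_m:=(M_{h_m}+M_{h_{m-1}})(M_{h_m}-M_{h_{m-1}})F .
\]
Letting derivatives fall on the kernel of the first factor, we get $|D^jF_m|\le C_j2^{m(j-r)}$ for all $j\ge0$.

Write $r=p+\alpha$ with an integer $p\ge0$ and $0<\alpha\le1$. The series converges in $C^p(Q_\varrho)$. Differences of $D^pF_m$ of order $l$ with steps of length at most $h$ are bounded by $C2^{-m\alpha}\min\{1,(2^mh)^l\}$. For $l>\alpha$, the sum over $m$ is $O(h^\alpha)$. Taking $l=1$ if $\alpha<1$ and $l=2$ if $\alpha=1$ proves the lemma.
\end{proof}

\end{document}
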